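# Complexity of Benson proper efficient sets defined by the vector closure

Claude

*Autonomous unpublished manuscript*

**Abstract:** In real linear spaces, Benson proper efficiency is defined with the vector closure in place of the topological closure. We determine the effect of this substitution on nonconvex problems in a space of finite dimension $n\ge2$, ordered by a nontrivial pointed closed convex cone of codimension $m$. The algebraic and classical notions agree on all sets exactly when $m=0$ or $n=2$. If $m=1$ and $n\ge3$, the proper minimal set of a compact set is a difference of two $G_{\delta\sigma}$ sets, and if $m\ge2$ it is coanalytic. Both bounds are sharp. For $m\ge2$, it fails to be Borel for some $C^\infty$ curve, and for the typical continuous map on $[0,1]^d$ exactly when $d\ge m-1$. We also characterize the solution sets of set-valued problems with compact graph. For $m\ge2$, whether all such solution sets in $[0,1]$ are Lebesgue measurable is independent of ZFC.

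**Keywords:** set-valued maps, vector closure, Benson proper efficiency, coanalytic sets, scalarization

**MSC:** 90C29, 90C26, 03E15, 54H05

## 1 Introduction

Benson [1] called a point $y$ of a set $B$ properly efficient when the closure of the cone generated by $B-y+C$ meets $-C$ only at the origin, where $C$ is the ordering cone. In finite dimensions this notion has several equivalent forms [2]. Adán and Novo [3, 4] carried it to spaces without topology by means of the vector closure, which adds only limits taken along lines. Hernández et al. [5] treated set-valued maps. Liang and Wan [6] studied the resulting solutions through scalarization, multipliers, saddle points and duality, under relatively solid generalized cone-subconvexlikeness.

For relatively solid convex sets, the vector closure is the closure in the core convex topology, so much of the convex theory can be treated topologically [7, 8]. See [9] for further developments. For solid cones, vector closures of sets that are stable under addition of the cone are also well understood [10]. The definition in [6], however, requires neither a convex set nor a solid cone. Example 3.1 there orders the plane by a ray.

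This raises two questions that we have not found in the literature. In $\mathbb R^n$, is the algebraic notion the same as Benson's? If not, which sets of solutions does it produce?

The answers depend only on the dimension $n\ge 2$ and the codimension $m$ of the span of the closed pointed cone $C$. The third column below gives a sharp bound. The nonempty sets of the class in the last column are exactly the solution sets that occur.

| Type | Cone | Proper minimal set of a compact set | Solution set of a problem with compact graph |
|---|---|---|---|
| I | $m=0$ or $n=2$ | $F_\sigma$, equal to Benson's | $F_\sigma$ |
| II | $m=1$, $n\ge3$ | difference of two $G_{\delta\sigma}$ sets | analytic |
| III | $m\ge2$ | coanalytic | $\mathbf\Sigma^1_2$ |

Thus a ray in the plane is the only nonsolid cone for which the two notions always agree. In $\mathbb R^3$ the three types are the solid cones, the planar cones and the rays. For type III, non-Borel sets occur for smooth data. They also occur for typical continuous data with at least $m-1$ variables. No continuous scalarization with a Polish parameter space describes these sets.

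The idea of coding an analytic set by directions of approach goes back to Nikodym's compact set in $\mathbb R^3$ whose linearly accessible points do not form a Borel set [11, Section 27]. There a segment has to avoid the set. Here a half-space has to meet it infinitely often, with diverging slopes.

Section 2 fixes the notation. Section 3 gives a test for proper minimality and the upper bounds. Sections 4 and 5 prove sharpness and treat typical maps. Solution sets and scalarization are discussed in Section 6.

## 2 Preliminaries

Throughout, $Y$ is a real linear space of finite dimension $n\ge2$, and $C\ne\{0\}$ is a pointed closed convex cone in $Y$. We write $y\le y'$ for $y'-y\in C$, and $\operatorname{cone}(K)=\{\lambda y\mid\lambda\ge0,\ y\in K\}$. Put $E=\operatorname{span}C$ and $m=n-\dim E$. The *type* of $C$ is defined by the table above.

We identify $Y$ with $E\times\mathbb R^m$ and $E$ with $E\times\{0\}$. The second component of $y$ is denoted by $x(y)$. Fix a point $e$ of $\operatorname{icr}(C)$, the interior of $C$ in $E$. Fix also a linear functional $\varphi$ on $E$ that is positive on $C\setminus\{0\}$, with $\varphi(e)=1$, and put $\varphi(a,x)=\varphi(a)$.

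We use the norm $|a|=\min\{t\ge0\mid -te\le a\le te\}$ on $E$, the Euclidean norm on $\mathbb R^m$, and $\|(a,x)\|=|a|+|x|$ on $Y$. Then $|\varphi(a)|\le|a|$.

**Definition 2.1.** [3] *The vector closure of $K\subset Y$ is*
$$\operatorname{vcl}(K)=\{y\in Y\mid\exists v\in Y,\ \exists\lambda_j\to0^+,\ y+\lambda_jv\in K\ \text{for all } j\}.$$

**Definition 2.2.** [1, 5, 6] *For $B\subset Y$, put*
$$\begin{aligned}
\operatorname{PMin}(B,C)&=\{y\in B\mid\operatorname{vcl}(\operatorname{cone}(B-y+C))\cap(-C)=\{0\}\},\\
\operatorname{Be}(B,C)&=\{y\in B\mid\operatorname{cl}(\operatorname{cone}(B-y+C))\cap(-C)=\{0\}\},\\
\operatorname{Min}(B,C)&=\{y\in B\mid(B-y)\cap(-C)=\{0\}\}.
\end{aligned}$$
*The set of Benson proper efficient solutions of $F:A\rightrightarrows Y$ is*
$$\operatorname{Sol}(F)=\{z\in A\mid F(z)\cap\operatorname{PMin}(F(A),C)\ne\emptyset\}.$$

Clearly $\operatorname{Be}\subset\operatorname{PMin}\subset\operatorname{Min}$. The next lemma is standard (compare [2]).

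**Lemma 2.1.** *For $y\in B$, the following are equivalent:*

*(i) $y\in\operatorname{Be}(B,C)$;*

*(ii) $\operatorname{cl}(\operatorname{cone}(B-y))\cap(-C)=\{0\}$;*

*(iii) there is $N\in\mathbb N$ with $\|b-y\|\le N\operatorname{dist}(b-y,-C)$ for all $b\in B$.*

*If $B$ is nonempty and compact, then $\operatorname{Be}(B,C)$ is a nonempty $F_\sigma$ set.*

*Proof.* Clearly (i) implies (ii). If the closed cone $L=\operatorname{cl}(\operatorname{cone}(B-y))$ meets $-C$ only at $0$, then $L+C$ is closed and has the same property. This gives (i). Conditions (ii) and (iii) are equivalent by compactness of the unit sphere. Finally, (iii) is a closed condition for each $N$, and a minimizer of $\varphi$ on $B$ satisfies (ii). □

**Remark 2.1.** The vector closure of a subset of a linear subspace can be computed in that subspace. Moreover, the hypothesis of [6, Theorems 4.2, 5.1 and 7.3] that the algebraic dual cone $C^+$ be solid forces $\operatorname{span}C$ to be finite-dimensional. Indeed, let $c_1,c_2,\dots\in C$ be linearly independent and let $\ell\in C^+$. Choose a linear functional $\ell'$ with $\ell'(c_j)=-j\ell(c_j)-1$. Then $\ell+\lambda\ell'\notin C^+$ for every $\lambda>0$. So our examples of type III exist for every cone covered by those theorems in an infinite-dimensional space.

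We follow [11] for descriptive set theory. In a compact metric space $A$, the analytic sets are the projections of $G_\delta$ subsets of $A\times2^{\mathbb N}$. Their complements are called coanalytic. The $\mathbf\Sigma^1_2$ sets are the projections of coanalytic subsets of $A\times2^{\mathbb N}$. Some coanalytic subsets of $2^{\mathbb N}$ are not analytic, and hence not Borel.

The letters $s,t$ denote finite binary words, $|s|$ is the length of $s$, and $\alpha|j$ is the initial word of length $j$ of $\alpha\in2^{\mathbb N}$. Every $G_\delta$ subset of $2^{\mathbb N}$ has the well-known form
$$\{\alpha\mid\alpha|j\in W\text{ for infinitely many }j\}\tag{2.1}$$
for a set $W$ of nonempty words. To see this, write it as the intersection of decreasing open sets $G_i$, with $G_0=2^{\mathbb N}$. Let $h(s)$ be the largest $i\le|s|$ such that all infinite extensions of $s$ lie in $G_i$. Take for $W$ the words whose last letter increases $h$. The same argument applies to $2^{\mathbb N}\times2^{\mathbb N}$, with pairs of words of equal length.

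**Definition 2.3.** *A set $B\subset Y$ realizes $P\subset2^{\mathbb N}$ if there is a continuous injection $\alpha\mapsto y_\alpha$ of $2^{\mathbb N}$ into $B$ such that $y_\alpha\in\operatorname{PMin}(B,C)$ exactly when $\alpha\in P$.*

## 3 A test for proper minimality

For $y\in Y$ and $u\in\mathbb R^m\setminus\{0\}$, define the set of *slopes*
$$\Sigma_B(y,u)=\{\sigma\in E\mid y+\tau(\sigma,u)\in B\text{ for some }\tau>0\}.$$

**Definition 3.1.** *A set $\Sigma\subset E$ is steep if $\{\sigma\in\Sigma\mid\sigma\le Me\}$ is unbounded for some $M>0$.*

A finite union of sets that are not steep is not steep. A set on which $\varphi$ is bounded below is not steep, because the sublevel sets of $\varphi$ in $C$ are bounded. Steepness of $\Sigma_B(y,u)$ depends only on the ray through $u$.

**Theorem 3.1.** *A point $y\in B$ belongs to $\operatorname{PMin}(B,C)$ if and only if*

*(a) $y\in\operatorname{Be}(B\cap(y+E),C)$, and*

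*(b) no set $\Sigma_B(y,u)$ with $u\ne0$ is steep.*

*Proof.* Put
$$K=\operatorname{cone}(B-y+C)=\operatorname{cone}(B-y)+C,\qquad K_0=\operatorname{cone}((B-y)\cap E)+C.$$

Necessity. If (a) fails, then $-c\in\operatorname{cl}K_0$ for some $c\in C\setminus\{0\}$. For $\lambda>0$, the set $-c+\lambda e-C$ is a neighbourhood of $-c$ in $E$, so it meets $K_0$. Hence $-c+\lambda e\in K$, and $-c\in\operatorname{vcl}(K)$.

If (b) fails, choose $\sigma_j\in\Sigma_B(y,u)$ with $c_j:=Me-\sigma_j\in C$ and $|c_j|\to\infty$. We may assume that $c_j/|c_j|\to c\in C\setminus\{0\}$. For fixed $N$ and large $j$,
$$c_j\ge Nc_j/|c_j|\ge Nc-e.$$
Thus $\sigma_j\le(M+1)e-Nc$. Since $(\sigma_j,u)\in K$, we obtain
$$-c+N^{-1}((M+1)e,u)\in K\quad\text{for every }N.$$
Again $-c\in\operatorname{vcl}(K)$.

Sufficiency. Suppose that $c\in C\setminus\{0\}$ and $-c\in\operatorname{vcl}(K)$. There are $(a,u)\in Y$, $\lambda_j\to0^+$, $\mu_j\ge0$ and $b_j\in B$ with
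$$\mu_j(b_j-y)\le-c+\lambda_j(a,u).$$
The two sides have the same component in $\mathbb R^m$. If $u=0$, then $-c\in\operatorname{cl}K_0$, so (a) fails. If $u\ne0$, then $\mu_j(b_j-y)=\lambda_j(\sigma_j,u)$ with $\sigma_j\in\Sigma_B(y,u)$ and $\sigma_j\le a-c/\lambda_j$. Therefore $\sigma_j\le|a|e$ and $\varphi(\sigma_j)\to-\infty$, so (b) fails. □

**Example 3.1.** Let $B=\{(-\tau,\tau^2,\tau^3)\mid0\le\tau\le1\}$, and let $C$ be $\mathbb R_+\times\{0\}^2$ or $\mathbb R_+^2\times\{0\}$. In both cases $0\notin\operatorname{Be}(B,C)$ and $B\cap E=\{0\}$. For the ray, every slope set at $0$ has at most one element. For the planar cone, $\Sigma_B(0,-1)$ is empty and $\Sigma_B(0,1)=\{(-\tau^{-2},\tau^{-1})\mid0<\tau\le1\}$ is not steep. So $0\in\operatorname{PMin}(B,C)$ in both cases.

**Theorem 3.2.** *(i) For type I, $\operatorname{PMin}(B,C)=\operatorname{Be}(B,C)$ for every $B$.*

*(ii) For type II and compact $B$, the set $\operatorname{PMin}(B,C)$ is a difference of two $G_{\delta\sigma}$ sets.*

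*(iii) For type III and compact $B$, it is coanalytic.*

*Proof.* (i) If $m=0$, this is Theorem 3.1. Otherwise $E=\mathbb R$, $C=\mathbb R_+$ and $m=1$. Conditions (a) and (b) then give a constant $L$ with $a\ge-L|x|$ for all $(a,x)\in B-y$. Lemma 2.1 applies.

(ii) and (iii). Let $Q_a$ and $Q_b$ be the sets of $y\in B$ at which (a) and (b) fail, respectively. For each $N$, the pairs $(y,b)\in B\times B$ with
$$b-y\in E,\qquad\|b-y\|>N\operatorname{dist}(b-y,-C)$$
form a $\sigma$-compact set. By Lemma 2.1, $Q_a$ is the intersection of the projections of these sets. So $Q_a$ is $F_{\sigma\delta}$.

For $M,N\in\mathbb N$, let $H_{M,N}$ consist of the pairs $(y,u)\in B\times(\mathbb R^m\setminus\{0\})$ for which some $\sigma\in\Sigma_B(y,u)$ satisfies $Me-\sigma\in\operatorname{icr}(C)$ and $|\sigma|>N$. This set is a projection of a $\sigma$-compact set of quadruples $(y,u,\sigma,\tau)$, so it is $\sigma$-compact. The set $Q_b$ is the projection of $\bigcup_M\bigcap_NH_{M,N}$ and is therefore analytic. This proves (iii).

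If $m=1$, only $u=\pm1$ matter. A point $b=y+\tau(\sigma,u)$ can then be written as $y'+\tau'(\sigma',u)$ for all $y'$ near $y$, with $\tau'>0$ and $\sigma'$ continuous in $y'$. Hence the two sections of $H_{M,N}$ are open in $B$, and $Q_b$ is $G_{\delta\sigma}$. Since $\operatorname{PMin}(B,C)=(B\setminus Q_a)\setminus Q_b$, (ii) follows. □

## 4 Cones of codimension at most one

**Theorem 4.1.** *(i) For type I, every $F_\sigma$ subset of $2^{\mathbb N}$ is realized by a compact set.*

*(ii) For type II, every difference of two $G_{\delta\sigma}$ subsets of $2^{\mathbb N}$ is realized by a compact set.*

*Proof.* Given numbers $L_j\ge1$, define
$$\delta_1=1,\qquad\theta_j=\frac{\delta_j}{4L_j},\qquad\delta_{j+1}=\frac{\theta_j}{4j}.$$
Put $\xi(\alpha)=\sum_j\alpha_j\delta_j$, and define $\xi(s)$ by the corresponding finite sum. The map $\xi$ is continuous and injective on $2^{\mathbb N}$. Since $\delta_{j+1}\le\delta_j/16$, we have, for $|s|=j$,
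$$\begin{aligned}
|\xi(\alpha')-\xi(\alpha)|&\le\theta_j/(2j)&&\text{if }\alpha'|j=\alpha|j,\\
|\xi(\alpha')-\xi(\alpha)|&\ge L_j\theta_j&&\text{if }\alpha'|j\ne\alpha|j,\\
\xi(s)+\theta_j-\xi(\alpha)&\in[\theta_j/2,\theta_j]&&\text{if }s=\alpha|j,\\
|\xi(s)+\theta_j-\xi(\alpha)|&\ge L_j\theta_j&&\text{if }s\ne\alpha|j.
\end{aligned}\tag{4.1}$$

(i) Write the complement of the given set $P$ in the form (2.1). Choose a two-dimensional subspace $\Pi$ containing $e$. Give it coordinates $(a,x)$ in which $C\cap\Pi$ is generated either by $(1,0)$ or by $(1,0)$ and $(2,1)$. Take $L_j=j$. Let $B\subset\Pi$ consist of the points $y_\alpha=(0,\xi(\alpha))$ and the points
$$(-j\theta_j,\ \xi(s)+\theta_j),\qquad s\in W,\ |s|=j.$$
This set is compact.

By (4.1), each vector of $B-y_\alpha$ either satisfies $|a|\le|x|$ or is a positive multiple of $(-\lambda_jj,1)$, where $\alpha|j\in W$ and $\lambda_j\in[1,2]$. Each such $j$ contributes one vector of the latter kind. These vectors lie outside $-C$, and their directions tend to $(-1,0)$ if there are infinitely many. The closed cone $\{|a|\le|x|\}$ meets $-C$ only at $0$. By Lemma 2.1 and Theorem 3.2(i), $B$ realizes $P$.

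(ii) Let $P=P_1\setminus P_2$, where $P_1$ and $P_2$ are $G_{\delta\sigma}$. We encode $P_1$ in condition (a) and $P_2$ in the failure of (b).

The complement of $P_1$ is a decreasing intersection of $F_\sigma$ sets. Enumerating the closed pieces of these sets gives closed sets $K_j$ and integers $i(j)\ge1$ such that
$$\alpha\in P_1\iff\{i(j)\mid\alpha\in K_j\}\text{ is finite}.\tag{4.2}$$
By (2.1), there are sets of words $W_1,W_2,\dots$ such that
$$\alpha\in P_2\iff\text{for some }i,\ \ \alpha|j\in W_i\text{ for infinitely many }j.\tag{4.3}$$

Since $\dim E\ge2$, the cone $C$ has a nonzero boundary point $c$ in $E$. Choose a linear functional $\psi$ on $E$ with $\psi\ge0$ on $C$, $\psi(c)=0$ and $\psi(e)=1$. Put
$$v_j=e-i(j)c,\qquad w_{ij}=ie-jc\quad(1\le i\le j).$$
Let $L_j\ge1$ bound the norms of $v_j,w_{1j},\dots,w_{jj}$. Let $B$ consist of the following three kinds of points:
$$\begin{aligned}
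&y_\alpha=(0,\xi(\alpha)),&&\alpha\in2^{\mathbb N};\\
&(\theta_jv_j,\ \xi(\alpha')),&&j\ge1,\ \alpha'\in K_j;\\
&(\theta_jw_{ij},\ \xi(s)+\theta_j),&&1\le i\le j=|s|,\ s\in W_i.
\end{aligned}$$
The points with index $j$ form a compact set lying within distance $\delta_j$ of $\{y_\alpha\mid\alpha\in2^{\mathbb N}\}$. Hence $B$ is compact.

Fix $\alpha$. By (4.1), the nonzero vectors of $(B-y_\alpha)\cap E$ are the vectors $\theta_jv_j$ with $\alpha\in K_j$. None is in $-C$, since $\psi(v_j)=1$. If $\alpha\in P_1$, they lie on finitely many rays by (4.2). Otherwise $v_j/i(j)\to-c$ along a sequence of such $j$. By Lemma 2.1, (a) holds at $y_\alpha$ exactly when $\alpha\in P_1$.

Now consider the slopes at $y_\alpha$ for $u=\pm1$. Points of the first kind give the slope $0$. Points with $\alpha'|j\ne\alpha|j$ or $s\ne\alpha|j$ give slopes of norm at most $1$.

The remaining points of the second kind give slopes $\lambda v_j$ with $\lambda\ge2j$. If $\lambda v_j\le Me$, applying $\psi$ gives $2j\le\lambda\le M$. So these slopes do not form a steep set.

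The remaining points of the third kind give the slopes
$$\lambda_jw_{ij}\in\Sigma_B(y_\alpha,1),\qquad i\le j,\quad\alpha|j\in W_i,$$
where $\lambda_j\in[1,2]$. Each satisfies $\lambda_jw_{ij}\le2ie$, while $\lambda_jw_{ij}\le Me$ forces $i\le M$. For fixed $i$, we have $|w_{ij}|\to\infty$ as $j\to\infty$. By (4.3), these slopes form a steep set exactly when $\alpha\in P_2$. Theorem 3.1 shows that $B$ realizes $P$. □

## 5 Cones of codimension at least two

In this section $m\ge2$, $d\ge1$ and $I=[0,1]$. Let $\mathcal C_d$ be the space of continuous maps $I^d\to Y$ with the supremum norm. A property holds for the *typical* map if it holds on a comeager subset of $\mathcal C_d$.

**Lemma 5.1.** *Let $g\in\mathcal C_d$ and $\eta>0$. For finitely many distinct points $p\in g(I^d)$, let $X_p$ be a path-connected set that contains $p$ and lies within distance $\eta$ of $p$. Let finitely many continuous maps $h$ be given, each from a closed Euclidean ball of dimension at most $d$ into one of the sets $X_p$. Then there is $f\in\mathcal C_d$ with*
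$$\|f-g\|\le2\eta,\qquad f(I^d)\subset g(I^d)\cup\bigcup_pX_p,$$
*such that each $h$ equals $f\circ\iota$ for a continuous map $\iota$.*

*Proof.* Choose $z_p$ with $g(z_p)=p$. Compose $g$ with a self-map of $I^d$ that is close to the identity and equals $z_p$ near each $z_p$. With an error of at most $\eta$, this makes $g$ equal to $p$ near $z_p$.

In these neighbourhoods choose disjoint $d$-dimensional balls, one for each $h$. Divide each into an inner ball and two shells. On the inner ball, use $h$ composed with a rescaled orthogonal projection onto its domain. On the first shell, contract that domain to its centre. On the outer shell, follow a path in $X_p$ to $p$. □

**Theorem 5.1.** *Let $m\ge2$, and let $P\subset2^{\mathbb N}$ be coanalytic.*

*(i) If $d\ge m-1$, then $f(I^d)$ realizes $P$ for the typical $f\in\mathcal C_d$.*

*(ii) There is a $C^\infty$ map $f:I\to Y$ whose image realizes $P$.*

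*Proof.* Steps 1–4 assume $d\ge m-1$. The plan is to place small discs near a Cantor set of points $y_\alpha$ and below them. One half-space $y_\alpha+E+\mathbb R_+(0,u)$ will meet infinitely many of the discs belonging to $\alpha$ exactly when $\alpha\notin P$.

*Step 1. Notation.* By (2.1), there is a set $W$ of pairs of nonempty words of equal length such that
$$\alpha\notin P\iff\text{for some }\beta\in2^{\mathbb N},\ \ (\alpha|j,\beta|j)\in W\text{ for infinitely many }j.\tag{5.1}$$
Write $\mathbb R^m=\mathbb R\times\mathbb R^{m-1}$, and fix a unit vector $\nu\in\mathbb R^{m-1}$. For finite or infinite words put $w(t)=\sum_it_i10^{-i}\nu$. For $|t|=j$, let
$$J_t=\{w\mid|w-w(t)|\le10^{-j}/4\},\qquad\Gamma_t=\{\tau(1,w)\mid\tau>0,\ |w-w(t)|<10^{-j}/3\}.$$
The open sets $\Gamma_{t0}$ and $\Gamma_{t1}$ are disjoint and contained in $\Gamma_t$. So, for any $u$, the words $t$ with $u\in\Gamma_t$ are initial words of a single $\beta$. Also $|w(\beta)-w(\beta|j)|\le10^{-j}/9$.

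We shall use the function
$$\pi(y)=\varphi(y)+|x(y)|,$$
which is sublinear and $1$-Lipschitz.

*Step 2. The inductive construction.* For the empty word put $N_\emptyset=Y$ and $O_\emptyset=\emptyset$. At level $j\ge1$ we construct:

- a closed ball $\mathcal B_j\subset\mathcal C_d$ with centre $f_j$ and radius $\varepsilon_j$;
- for $|s|=j$, a closed ball $N_s\subset Y$ with centre $y_s\in f_j(I^d)$ and radius $\kappa_j$, where $0<\varepsilon_j\le\kappa_j\le2^{-j}$;
- for $(s,t)\in W$ with $|s|=j$, a bounded open set $U_{s,t}\subset\mathbb R^m$.

We let $O_s$ be the union of the sets $E\times U_{s',t}$ over all $(s',t)\in W$ such that $s'$ is an initial word of $s$, including $s$ itself. The following will hold for $|s|=j$.

(A1) $N_s$ is contained in the ball of the preceding word and misses $O_s$. If $s'\ne s$ also has length $j$, then $\pi(y'-y)>0$ for $y\in N_s$ and $y'\in N_{s'}$. In particular, these balls are disjoint.

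(A2) If $(s,t)\in W$ and $y\in N_s$, then $\operatorname{cl}U_{s,t}\subset x(y)+\Gamma_t$.

(A3) If $f\in\mathcal B_j$, $y\in N_s$ and $(s,\beta|j)\in W$, then $\Sigma_{f(I^d)}(y,(1,w(\beta)))$ contains some $\sigma$ with $|\sigma+je|\le1$.

(A4) If $f\in\mathcal B_j$, then the compact set $f(I^d)\setminus O_s$ is nonempty, and all minimizers of $\pi(\cdot-y_s)$ on it lie in $\operatorname{int}N_s$.

The input at level $j$ is an open set $\mathcal G\subset\mathcal C_d$, a map $g\in\mathcal G$, and points $p_s\in g(I^d)\cap\operatorname{int}N_s$ for $|s|=j-1$, such that
$$\pi(b-p_s)\ge0\quad\text{for all }b\in g(I^d)\setminus O_s.\tag{5.2}$$
From any such input we obtain level $j$ with $\mathcal B_j\subset\mathcal G$.

Put $q_i=(-2e,((-1)^i,0))$ for $i=0,1$, and $r=1/(j+3)$. For $|s|=j-1$, define a compact path-connected set $X_s$ as follows. Begin with the segments $[0,-2e]$ and $[q_0,q_1]$. For each $(si,t)\in W$, add the disc
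$$\{q_i+r(-je,(1,w))\mid w\in J_t\}.$$
Join $q_i$ to the centre of this disc by two segments meeting at $q_i+r(0,(1,w(t)))$. Everything added at $q_i$ lies within distance $1$ of $q_i$.

Every $z\in X_s\setminus\{q_i\}$ satisfies
$$\pi(z-q_i)>0,\quad\text{or}\quad x(z-q_i)\in r(\{1\}\times J_t)\text{ for some }(si,t)\in W.\tag{5.3}$$
Indeed, the $E$-component of $z$ has the form $-\lambda e$. If $\lambda\le2$, the first alternative holds. If $\lambda>2$ and $z$ was added at $q_i$, the second holds. If $z$ was added at $q_{1-i}$, then $\pi(z-q_i)\ge\pi(q_{1-i}-q_i)-1=1$.

Choose $\theta>0$ so small that $p_s+\theta X_s\subset\operatorname{int}N_s$ for every $s$, and put $y_{si}=p_s+\theta q_i$. Apply Lemma 5.1 to the sets $p_s+\theta X_s$, the constant maps with values $y_{si}$, and the maps
$$J_t\ni w\mapsto y_{si}+\theta r(-je,(1,w)),\qquad(si,t)\in W.\tag{5.4}$$
This is possible because $d\ge m-1$. Call the resulting map $f_j$. It lies in $\mathcal G$ if $\theta$ is small.

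Let $U_{si,t}$ be a bounded open neighbourhood of $x(y_{si})+\theta r(\{1\}\times J_t)$ whose closure lies in $x(y_{si})+\Gamma_t$. Since $0\notin\Gamma_t$ and $y_{si}\in\operatorname{int}N_s$, we have $y_{si}\notin\operatorname{cl}O_{si}$. We claim that
$$\pi(b-y_{si})>0\quad\text{for all }b\in f_j(I^d)\setminus O_{si},\ b\ne y_{si}.\tag{5.5}$$
For $b\in g(I^d)$, this follows from (5.2) and the inequality $\pi(b-y_{si})\ge\pi(b-p_s)+2\theta-\theta$. For $b\in p_s+\theta X_s$, it follows from (5.3). For $b\in p_{s'}+\theta X_{s'}$ with $s'\ne s$, it follows from (A1) at level $j-1$.

Moreover, $\pi$ is positive on the difference of any two distinct new centres. It equals $2\theta$ when their words have the same predecessor, and (A1) applies otherwise. Hence (A1) and (A2) hold at level $j$ for all small $\kappa_j$.

To obtain (A3), write (5.4) as $f_j\circ\iota$. If $\kappa_j$ is small, $y\in N_{si}$ and $\|f-f_j\|\le\kappa_j$, we can write
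$$f(\iota(w))-y=\tau(w)\bigl(\sigma(w),(1,\omega(w))\bigr),\qquad w\in J_t,$$
with continuous functions satisfying
$$\tau(w)>0,\qquad|\sigma(w)+je|\le1,\qquad|\omega(w)-w|\le10^{-j}/8.$$
If $\beta|j=t$, the map $w\mapsto w(\beta)+w-\omega(w)$ sends $J_t$ into itself, since $1/9+1/8<1/4$. By Brouwer's theorem it has a fixed point. At that point $\omega(w)=w(\beta)$, which gives (A3).

Finally, suppose that maps $f^{(l)}$ converge to $f_j$. Since $y_{si}\notin\operatorname{cl}O_{si}$, the sets $f^{(l)}(I^d)\setminus O_{si}$ eventually contain points converging to $y_{si}$. Every cluster point $p$ of minimizers of $\pi(\cdot-y_{si})$ on these sets therefore lies in $f_j(I^d)\setminus O_{si}$ and satisfies $\pi(p-y_{si})\le0$. By (5.5), $p=y_{si}$. So (A4) and $\mathcal B_j\subset\mathcal G$ hold for small $\varepsilon_j$.

*Step 3. If $f\in\bigcap_j\mathcal B_j$, then $B=f(I^d)$ realizes $P$.* Let $y_\alpha$ be the unique point of $\bigcap_jN_{\alpha|j}$. The map $\alpha\mapsto y_\alpha$ is continuous and injective. It takes values in $B$, because $\operatorname{dist}(y_{\alpha|j},B)\le\varepsilon_j$.

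By (A4), $\pi(b-y_{\alpha|j})\ge-\kappa_j$ on $B\setminus O_{\alpha|j}$. With $O_\alpha=\bigcup_jO_{\alpha|j}$, we get
$$\pi(b-y_\alpha)\ge0\quad\text{for all }b\in B\setminus O_\alpha.\tag{5.6}$$
By (A2), $y_\alpha+E$ misses $O_\alpha$. So $y_\alpha$ minimizes $\varphi$ on $B\cap(y_\alpha+E)$, and condition (a) of Theorem 3.1 holds.

If $\alpha\notin P$, take $\beta$ as in (5.1). By (A3), $\Sigma_B(y_\alpha,(1,w(\beta)))$ contains an unbounded sequence in $-C$. Hence (b) fails.

Let $\alpha\in P$ and $u\ne0$, and consider points $b=y_\alpha+\tau(\sigma,u)\in B$ with $\tau>0$. If $b\notin O_\alpha$, then $\varphi(\sigma)\ge-|u|$ by (5.6). If $x(b)\in U_{\alpha|j,t}$, then $u\in\Gamma_t$ by (A2). All such $t$ are initial words of one $\beta$, so by (5.1) only finitely many pairs $(\alpha|j,t)\in W$ are involved. The closures of the corresponding sets $U_{\alpha|j,t}$ miss $x(y_\alpha)$. Hence $\tau$ is bounded away from $0$ for these points, and their slopes are bounded. Thus $\varphi$ is bounded below on $\Sigma_B(y_\alpha,u)$, and (b) holds.

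*Step 4. Proof of (i).* In the Banach–Mazur game, two players alternately choose decreasing nonempty open subsets of $\mathcal C_d$. A set is comeager if the second player can force the intersection to lie in it [11, Theorem 8.33].

Given the $j$th move $\mathcal G$ of the first player, choose $g\in\mathcal G$. For $j=1$, let $p_\emptyset$ minimize $\pi$ on $g(I^d)$. For $j>1$, we have $g\in\mathcal B_{j-1}$, and we let $p_s$ be a minimizer as in (A4). In both cases subadditivity of $\pi$ gives (5.2). The second player carries out Step 2 and answers with $\operatorname{int}\mathcal B_j$. Step 3 proves (i).

*Step 5. Proof of (ii).* By Remark 2.1, we may work in a subspace $E\times\mathbb R^2$, with $d=1$. Begin with $f_0=0$, $y_\emptyset=0$ and $\mathcal B_0=\mathcal C_1$. At level $j$, use the input $\mathcal G=\operatorname{int}\mathcal B_{j-1}$, $g=f_{j-1}$ and $p_s=y_s$. Condition (5.2) is trivial for $j=1$ and follows from (5.5) afterwards.

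We replace Lemma 5.1 by a smooth construction. Assume inductively that $f_{j-1}$ is $C^\infty$ and equals $y_s$ on a nondegenerate interval $I_s$, for each $|s|=j-1$. The set $X_s$ is now a connected finite union of segments. So there is a $C^\infty$ map $h_s:I\to X_s$, zero outside $I_s$, that traverses each disc homeomorphically on some subinterval and rests on an interval at each of $q_0,q_1$. It is obtained by letting all derivatives vanish at the corners.

Put $f_j=f_{j-1}+\theta\sum_sh_s$, choosing $\theta$ also so small that $\|f_j-f_{j-1}\|_{C^j}\le2^{-j}$. The rest of Step 2 is unchanged. The limit is $C^\infty$ and belongs to every $\mathcal B_j$, so Step 3 applies. □

**Corollary 5.1.** *The equality $\operatorname{PMin}(B,C)=\operatorname{Be}(B,C)$ holds for all compact $B\subset Y$ if and only if $C$ is solid or $n=2$. In that case it holds for all $B$.*

*Proof.* Sufficiency is Theorem 3.2(i). For types II and III, Theorems 4.1 and 5.1 give a compact set $B$ realizing a set that is not $F_\sigma$. But $\operatorname{Be}(B,C)$ is $F_\sigma$ by Lemma 2.1. □

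The threshold $d=m-1$ in Theorem 5.1(i) is exact. Below it, the algebraic notion typically excludes no efficient point at all.

**Theorem 5.2.** *Let $m\ge2$. For the typical $f\in\mathcal C_d$, the following hold with $B=f(I^d)$.*

*(i) If $d\ge m-1$, neither $\operatorname{PMin}(B,C)$ nor $\operatorname{Sol}(f)$ is analytic.*

*(ii) If $d\le m-2$, then $\operatorname{PMin}(B,C)=\operatorname{Min}(B,C)$, and this set is $G_\delta$.*

*Proof.* (i) Apply Theorem 5.1(i) to a coanalytic set that is not analytic. Continuous images and preimages of analytic sets are analytic, and $\operatorname{PMin}(B,C)=f(\operatorname{Sol}(f))$.

(ii) We use a standard general position argument. Put $q=2m+1$. For pairwise disjoint compact sets $K_1,\dots,K_q\subset I^d$, let $\mathcal N$ be the set of $f$ such that some line in $\mathbb R^m$ meets every $x(f(K_i))$. By compactness, $\mathcal N$ is closed.

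To see that it has empty interior, approximate a given map by a piecewise affine one. Take the triangulation so fine that simplices meeting different $K_i$ have no common vertex. Let $V\in\mathbb R^L$ list the $\mathbb R^m$-components of the values at the vertices. If the map lies in $\mathcal N$, there are $q$ simplices with disjoint vertex sets and equations
$$\sum_v\lambda_{i,v}V_v=p+\tau_iu,\qquad i=1,\dots,q.$$
Here $p,u\in\mathbb R^m$, and $\lambda_i$ are barycentric coordinates in the $i$th simplex.

Solve each equation for a vertex value with nonzero coefficient. This places $V$ in the image of one of finitely many smooth maps of
$$L-qm+q(d+1)+2m\le L-1$$
variables. These images are null sets. So an arbitrarily small change of $V$ takes the map out of $\mathcal N$.

Let the $K_i$ range over the intersections of $I^d$ with closed rational balls. It follows that, for the typical $f$, every line has at most $2m$ preimage points under $x\circ f$. Then all slope sets and all sets $B\cap(y+E)$ are finite. By Theorem 3.1 and Lemma 2.1, every minimal point of $B$ is in $\operatorname{PMin}(B,C)$.

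Finally, $B\setminus\operatorname{Min}(B,C)$ is the projection of the $\sigma$-compact set $\{(y,b)\in B\times B\mid b\le y,\ b\ne y\}$. □

## 6 Solution sets and scalarization

We return to cones of any type. The solution set of a set-valued problem involves one more projection, and the sets that arise can be described completely.

**Theorem 6.1.** *Let $(A,\rho)$ be a nonempty compact metric space and $S\subset A$. The following are equivalent:*

*(i) $S=\operatorname{Sol}(F)$ for some $F:A\rightrightarrows Y$ with nonempty values and compact graph;*

*(ii) $S=\operatorname{Sol}(F)$ for some $F$ with nonempty compact values that is Lipschitz in the Hausdorff metric;*

*(iii) $S$ is nonempty, and it is $F_\sigma$, analytic or $\mathbf\Sigma^1_2$, according as $C$ is of type I, II or III.*

*Proof.* Clearly (ii) implies (i). Under (i), $F(A)$ is compact, and $S$ is the projection of the intersection of the graph with $A\times\operatorname{PMin}(F(A),C)$. Lemma 2.1 and Theorem 3.2 give (iii).

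Assume (iii). Then $S$ is the projection of a subset of $A\times2^{\mathbb N}$ that is $F_\sigma$, $G_\delta$ or coanalytic, respectively. Pull this subset back by a continuous surjection $2^{\mathbb N}\to A\times2^{\mathbb N}$. We obtain a set $P$ of the same class and a continuous map $h:2^{\mathbb N}\to A$ with $h(P)=S$. By Theorems 4.1 and 5.1, some compact set $B$ realizes $P$, with points $y_\alpha$.

Fix $z_0\in S$, and put
$$\Lambda=\{(h(\alpha),y_\alpha)\mid\alpha\in2^{\mathbb N}\}\cup(\{z_0\}\times B),\qquad F(z)=\{b+\rho(z,z')e\mid(z',b)\in\Lambda\}.$$
The map $F$ has nonempty compact values and is $1$-Lipschitz. Since $B\subset F(A)\subset B+C$, we have $\operatorname{PMin}(F(A),C)=\operatorname{PMin}(B,C)$, and this set is nonempty. A point $b+\rho(z,z')e$ can be minimal only if $z=z'$. Therefore $\operatorname{Sol}(F)=h(P)\cup\{z_0\}=S$. □

**Corollary 6.1.** *Consider the statement that $\operatorname{Sol}(F)$ is Lebesgue measurable for every Lipschitz map $F:[0,1]\rightrightarrows Y$ with nonempty compact values. It is true if $m\le1$. If $m\ge2$, it is independent of ZFC, provided ZFC is consistent.*

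*Proof.* Analytic sets are measurable. For $m\ge2$, Theorem 6.1 makes the statement equivalent to the measurability of all $\mathbf\Sigma^1_2$ subsets of $[0,1]$. This fails under the axiom of constructibility [12, Chapter 25]. It holds under Martin's axiom with the negation of the continuum hypothesis [13]. □

**Definition 6.1.** *A function $g:\Theta\times B\to\mathbb R$ scalarizes $B$ if*
$$\operatorname{PMin}(B,C)=\bigcup_{\vartheta\in\Theta}\operatorname*{argmin}_{b\in B}g(\vartheta,b).$$

Both $g$ and $\Theta$ may depend on $B$. Part (i) below is a variant of the usual scalarizations by distance functions and is included for comparison.

**Corollary 6.2.** *(i) For type I, every set $B$ is scalarized by*
$$g((p,\gamma),b)=\operatorname{dist}(b-p,-C)+\gamma\varphi(b),\qquad(p,\gamma)\in Y\times(0,\infty).$$

*(ii) For type II, some compact set has no continuous scalarization with $\sigma$-compact $\Theta$.*

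*(iii) For type III, the image of some $C^\infty$ curve has no scalarization with Polish $\Theta$ that is Borel in $\vartheta$ and continuous in $b$. The same holds for the image of the typical $f\in\mathcal C_d$ when $d\ge m-1$.*

*Proof.* (i) The function $\chi=\operatorname{dist}(\cdot,-C)+\gamma\varphi$ is sublinear and negative on $-C\setminus\{0\}$. A minimizer $y$ satisfies $\chi(b-y)\ge0$ for all $b\in B$, so $y\in\operatorname{Be}(B,C)$. Conversely, a point $y$ satisfying Lemma 2.1(iii) is a minimizer for $p=y$ and $\gamma=1/N$. Now use Theorem 3.2(i).

(ii) The pairs $(\vartheta,y)$ such that $y$ is a minimizer form a closed set. Its projection is $\sigma$-compact, whereas $\operatorname{PMin}(B,C)$ need not be, by Theorem 4.1(ii).

(iii) Such a function $g$ is jointly Borel, and minimality can be tested on a countable dense subset of $B$. So the same pairs form a Borel set, whose projection is analytic. Apply Theorem 5.1 to a coanalytic set that is not analytic. □

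**Remark 6.1.** Suppose that $F-y$ is generalized $C$-subconvexlike, as in [6, Theorem 4.2]. Then $\operatorname{cone}(F(A)-y)+\operatorname{icr}(C)$ is convex and dense in $\operatorname{cone}(F(A)-y+C)$. In finite dimensions the vector closure of a convex set is its closure, so the two notions of properness agree at $y$. Corollary 6.2(iii) shows that for $m\ge2$ this convexity hypothesis cannot be removed by passing to a Polish family of continuous nonlinear scalarizations.

## 7 Conclusions

For pointed closed convex cones in finite dimensions, the vector closure reproduces Benson's notion on all sets exactly when the cone is solid or the space is a plane. In codimension one it gives Borel proper minimal sets for compact data, and we have found their exact class. From codimension two on it gives non-Borel sets for some smooth problems, and for typical continuous problems with enough variables. Since the vector closure is not idempotent, one could also define properness through its iterates. We have not classified the sets obtained in that way.
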